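# MULTI-ARMED BANDIT PROBLEMS WITH ARBITRARY STATE SPACES: EXISTENCE AND INDEX STRUCTURE OF AVERAGE-REWARD OPTIMAL POLICIES

Claude

*Autonomous unpublished manuscript*

We determine when a multi-armed bandit problem with bounded rewards and arbitrary state spaces has an average-reward optimal policy. A project admits such a policy against every constant alternative if and only if its cumulative reward over $T$ activations lies within $o(T)$, in mean, of a concave function. For any finite set of projects with this property, the Gittins rule with discount factor $1-1/t$ in period $t$ is average-reward optimal. An individual problem has an optimal policy, possibly randomized, if and only if advance knowledge of a geometric horizon has vanishing value per period. For finitely many independent projects, an index policy with randomly timed changes of the discount factor is then optimal. Finally, every problem with finitely many projects has a nonrandomized policy that maximizes the lower long-run average reward almost surely.

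*Key words and phrases.* Bandit problems, average reward, Gittins index, Tauberian conditions, sample-path optimality.

## 1. Introduction

With a fixed interest rate, the index theorem of Gittins and Jones (1974) holds for independent projects with arbitrary state spaces; see Varaiya, Walrand and Buyukkoc (1985) and Mandelbaum (1986). Katehakis and Rothblum (1996) carried its decomposition over to undiscounted criteria for projects with finitely many states. They remarked that infinite state spaces call for further technical requirements, which they did not specify. We find the exact requirements for their average-reward criterion. Rewards are bounded throughout, and no recurrence or compactness assumptions are made.

Infinite state spaces raise real difficulties. A countable Markov decision chain need not have an average-reward optimal policy [Ross (1983), Chapter V]. The general existence theorems of Renault (2011) and Venel and Ziliotto (2016) yield $\varepsilon$-optimal policies under compactness and continuity assumptions. For Bernoulli bandits, Kelly (1981) identified the limit of the Gittins rules, under a condition on the priors, as the least failures rule, which spends a positive fraction of the time on inferior projects. The positive results of Robbins (1952) and Cowan and Katehakis (2015) require each project to obey a strong law of large numbers, and null recurrent chains need not do so.

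Our first result is a condition that is checked one project at a time. We call a project *asymptotically deteriorating* if its cumulative reward over $T$ activations is, in mean, within $o(T)$ of a concave function. For finitely many such projects, the Gittins rule with discount factor $1-1/t$ is average-reward optimal. Conversely, any other project can be paired with a constant project so that no policy is average-reward, average-overtaking or sensitive-discount optimal. The discount schedule is that of Gutin and Farias (2016), who studied Bayesian bandits with conditionally independent and identically distributed observations. Projects whose rewards actually decrease go back to Gittins (1979); see also Heidari, Kearns and Roth (2016).

Our second result concerns one given problem. An average-reward optimal policy, possibly randomized, exists exactly when the normalized discounted values agree asymptotically with the Abel means of the finite-horizon values. For finitely many independent projects, it can be built from Gittins indices whenever it exists. The corresponding equivalence is false in general dynamic programming, even when the values converge uniformly; see Lehrer and Sorin (1992) and Monderer and Sorin (1993).

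Our third result concerns the weaker requirement of maximizing the lower limit of the average reward. For expected averages, a randomized policy always attains the maximum. With finitely many projects, a single nonrandomized policy attains the maximum of the realized lower limit almost surely. The latter statement fails for countably many dependent projects.

The model is set out in Section 2 and the tools are collected in Section 3. The three results are proved in Sections 4, 5 and 6.

## 2. The model and the optimality criteria

A *project* $i$ is a sequence of random states $Y_i^0,Y_i^1,\dots$ in an arbitrary measurable space, together with a measurable reward function $r_i$ with values in $[0,1]$. When a project that has been activated $n$ times is activated again, it pays $X_i(n)\equiv r_i(Y_i^n)$ and its next state is observed. Put
$$S_i(n)\equiv\sum_{m<n}X_i(m).$$
A *constant project* always pays the same amount $\lambda$.

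A *multi-armed bandit problem* (MABP) is a finite or countable set of projects with a given joint law. The standard case is that of independent Markov chains with given initial states. We never use the Markov property, and we assume independence only where we say so. When the number of projects is finite, it is denoted $K$.

In each period $t=1,2,\dots$, a *policy* activates one project, chosen as a measurable function of the states observed so far and of a random seed that is independent of the projects. It is *nonrandomized* if it ignores the seed. Let $N^\pi(T)$ be the vector of activation counts after $T$ periods, and put
$$R_T(\pi)\equiv\sum_i S_i(N_i^\pi(T)),\qquad W_T(\pi)\equiv \mathrm E R_T(\pi),\qquad V_T\equiv\sup_\pi W_T(\pi).$$
The expected $\alpha$-discounted reward of $\pi$ is
$$W(\pi,\alpha)=(1-\alpha)\sum_{T\ge1}\alpha^{T-1}W_T(\pi),\tag{2.1}$$
and its supremum over policies is $V(\alpha)$. For real $H\ge1$ we write $\alpha_H\equiv1-1/H$. Note that $\alpha_H^{H-1}\ge 1/e$.

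As in Katehakis and Rothblum (1996), $\pi^*$ is *average-reward optimal* if
$$\liminf_{T\to\infty}\ T^{-1}[W_T(\pi^*)-W_T(\pi)]\ge0\quad\text{for each policy }\pi.\tag{2.2}$$
It is *average-overtaking optimal* if, for each $\pi$, the Cesàro means of $W_T(\pi^*)-W_T(\pi)$ have a nonnegative lower limit. It is *sensitive-discount optimal* if $W(\pi^*,\alpha)=V(\alpha)$ for all $\alpha$ near 1. By (2.1) and the usual Abelian inequalities, each of these three properties implies that $\pi^*$ is *Abel optimal*, that is,
$$\liminf_{\alpha\uparrow1}\ (1-\alpha)[W(\pi^*,\alpha)-W(\pi,\alpha)]\ge0\quad\text{for each policy }\pi.\tag{2.3}$$

Finally, let $G(\pi)\equiv\liminf_T R_T(\pi)/T$. We call $\pi^*$ *sample-path optimal* if, for each policy $\pi$, we have $G(\pi^*)\ge G(\pi)$ almost surely.

## 3. Preliminaries on replays and Gittins indices

Idle projects do not change, so a controller can adopt a new policy at any time at a limited cost. To *replay* $\pi$ after period $t$ is to run $\pi$ from the initial states as follows. When $\pi$ calls for an activation that has already been performed, its recorded outcome is used and no time passes. Any other activation is actually performed. Recovery properties of this kind appear as hypotheses in Ryabko and Hutter (2008).

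**PROPOSITION 3.1 (The cost of a replay).** *If $\pi'$ replays $\pi$ in periods $t+1,\dots,t'$, then $R_T(\pi')\ge R_T(\pi)-t$ for all $T\le t'$.*

PROOF. The claim is trivial for $T\le t$. For $t<T\le t'$, the vector $N^{\pi'}(T)$ is the coordinatewise maximum of $N^{\pi'}(t)$ and $N^\pi(u)$ for some $u\ge T-t$. Rewards lie in $[0,1]$, so $R_T(\pi')\ge R_{T-t}(\pi)\ge R_T(\pi)-t$. □

**PROPOSITION 3.2 (Optimal policies track the optimal values).** *A policy $\pi^*$ is average-reward optimal if and only if $V_T-W_T(\pi^*)=o(T)$. It is Abel optimal if and only if $V(\alpha_H)-W(\pi^*,\alpha_H)=o(H)$.*

PROOF. Sufficiency is clear in both cases. Suppose that one of the two differences is at least $\varepsilon H_k$ along a sequence $H_k\to\infty$. After thinning the sequence, choose increasing integers $t_k$ with $t_k/H_k\to0$ and $t_{k+1}/H_k\to\infty$.

Let $\pi_k$ be within 1 of optimal for the horizon $H_k$ in the first case, and for the discount factor $\alpha_{H_k}$ in the second. Let $\pi$ replay $\pi_k$ in periods $t_k+1,\dots,t_{k+1}$. Then $W_T(\pi)\ge W_T(\pi_k)-t_k$ for all $T\le t_{k+1}$. Also, the terms with $T>t_{k+1}$ contribute $o(H_k)$ to (2.1) when $\alpha=\alpha_{H_k}$. So $\pi$ is within $o(H_k)$ of optimal in the $k$th problem, contradicting (2.2) or (2.3). □

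We next consider a single project and drop its subscript. Let $\mathcal F_n\equiv\sigma(Y^0,\dots,Y^n)$. For $0\le\alpha<1$, the *Gittins index*, expressed as a reward rate, is
$$\nu(n,\alpha)\equiv\operatorname*{ess\,sup}_{\tau>n}\frac{\mathrm E[\sum_{n\le m<\tau}\alpha^{m-n}X(m)\mid\mathcal F_n]}{\mathrm E[\sum_{n\le m<\tau}\alpha^{m-n}\mid\mathcal F_n]},$$
where $\tau$ ranges over stopping times. It depends only on the law and the history of that project. For stopping times $\sigma\le\tau$, the definition gives
$$\mathrm E\Big[\sum_{\sigma\le m<\tau}\alpha^{m-\sigma}(X(m)-\lambda)\,\Big|\,\mathcal F_\sigma\Big]\le0\quad\text{on }\{\sigma<\infty,\ \nu(\sigma,\alpha)\le\lambda\}.\tag{3.1}$$

We use three known facts.

First, when the project is charged $\lambda$ per activation, it is optimal to stop at $\tau\equiv\inf\{m\ge n:\nu(m,\alpha)\le\lambda\}$. In particular, for this $\tau$,
$$\mathrm E\Big[\sum_{n\le m<\tau}\alpha^{m-n}(X(m)-\lambda)\,\Big|\,\mathcal F_n\Big]\ge0.\tag{3.2}$$

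Second, for finitely many independent projects, a policy that always activates a project of largest index attains $V(\alpha)$. For these two facts in the present generality, see Mandelbaum (1986) and El Karoui and Karatzas (1993).

Third, as observed by Kelly (1981),
$$\nu(n,\beta)\le\nu(n,\alpha)\quad\text{almost surely, for }\beta\le\alpha.\tag{3.3}$$
Indeed, a $\beta$-discounted sum stopped at $\tau$ is a geometric mixture of the $\alpha$-discounted sums stopped at $\tau\wedge(n+j)$, $j\ge1$.

## 4. Average-reward optimal index policies for MABP

The *concavity defect* of a project is the random variable
$$\Delta(T)\equiv\min_{C}\ \max_{0\le n\le T}|S(n)-C(n)|,$$
where $C$ ranges over the concave functions on $\{0,\dots,T\}$. The project is *asymptotically deteriorating* if
$$\mathrm E\Delta(T)=o(T).\tag{4.1}$$
The minimizing function may depend on $T$ and on the sample path. Thus (4.1) does not require the rewards to decrease or their averages to converge.

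Let $\gamma$ be the policy that, in period $t$, activates a project maximizing
$$\nu_i\big(N_i(t-1),\,1-1/t\big),$$
with ties broken by any rule.

**THEOREM 4.1 (Optimality of the Gittins rule with vanishing interest).** *In a MABP with finitely many projects, each asymptotically deteriorating,*
$$\mathrm E\Big[\max_{n_1+\dots+n_K=T}\ \sum_i S_i(n_i)-R_T(\gamma)\Big]=o(T).\tag{4.2}$$
*In particular, $\gamma$ is average-reward optimal.*

The proof uses two lemmas about a single asymptotically deteriorating project. They convert statements about the index into statements about realized rewards.

Put $f_\lambda(n)\equiv S(n)-\lambda n$. A *block* is a set of counts $[a,b)$, and its *average* is $(S(b)-S(a))/(b-a)$. If this average is at most $\lambda$, then
$$f_\lambda(n')-f_\lambda(n)\le\frac{4M\Delta(M)}{b-a}\quad\text{for }b\le n\le n'\le M.\tag{4.3}$$
To see this, note that the concave function attaining $\Delta(M)$ has slope at most $\lambda+2\Delta(M)/(b-a)$ beyond $b$, and that its increments differ from those of $S$ by at most $2\Delta(M)$.

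**LEMMA 4.2 (Little is gained after a low index).** *Fix $\lambda\in[0,1]$ and $\delta\in(0,1)$. Let $\sigma$ be the first $n$ with $\nu(n,\alpha_{\delta T})\le\lambda$, and let*
$$A_T(\lambda)\equiv\max\{f_\lambda(n')-f_\lambda(n):\sigma\le n\le n'\le T\},$$
*with $A_T(\lambda)\equiv0$ if $\sigma>T$. Under (4.1), $A_T(\lambda)/T\to0$ in probability.*

PROOF. Fix $\varepsilon\in(0,1)$ and a positive integer $q$, and let $h\equiv\lfloor\varepsilon\delta T/(2q)\rfloor$. On $\{\sigma\le T\}$, consider $q$ consecutive blocks of length $h$ starting at $\sigma$. Call a block *low* if its average is at most $\lambda+\varepsilon$. Let $J$ be the position of the first low block, with $J\equiv q$ if there is none. Then $\tau\equiv\sigma+Jh$ is a stopping time, and
$$f_\lambda(\tau)-f_\lambda(\sigma)\ge\varepsilon h(J-1)-h.$$
Since $\alpha_{\delta T}^{m-\sigma}\ge1-\varepsilon/2$ for $\sigma\le m<\tau$, the discounted sum in (3.1) is at least $\varepsilon hJ/2-2h$. Hence $\mathrm E[J;\sigma\le T]\le4/\varepsilon$. The probability that $\sigma\le T$ and no block is low is therefore at most $4/(\varepsilon q)$.

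If some block is low, use $\tau-\sigma\le\varepsilon T$ for the counts before $\tau$, and use (4.3) at level $\lambda+\varepsilon$ for the others. This gives
$$A_T(\lambda)\le2\varepsilon T+4T\Delta(T)/h.$$
The last term has mean $o(T)$. Let $T\to\infty$ and then $q\to\infty$, and recall that $\varepsilon$ is arbitrary. □

**LEMMA 4.3 (Little is lost while the index is high).** *Fix $\lambda\le1$ and let*
$$L_T(\lambda)\equiv\max\{f_\lambda(n)-f_\lambda(n'):\ n\le n'\le T,\ \ \nu(m,\alpha_T)>\lambda\text{ for all }n\le m<n'\}.$$
*Under (4.1), $L_T(\lambda)/T\to0$ in probability.*

PROOF. Fix $\varepsilon\in(0,1)$ and put $h\equiv\lceil\varepsilon T\rceil$ and $\alpha\equiv\alpha_T$. Consider the blocks $[b-h,b)$, where $b\le T$ is a positive multiple of $h$. Now call a block *low* if its average is at most $\lambda-\varepsilon$.

Let $B\in\mathcal F_b$ be the event that the block ending at $b$ is low, and let $\tau$ be the first $m\ge b$ with $\nu(m,\alpha)\le\lambda$. By (3.2),
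$$\varepsilon\,\mathrm E\Big[\sum_{b\le m<\tau}\alpha^{m-b};B\Big]\le\mathrm E\Big[\sum_{b\le m<\tau}\alpha^{m-b}(X(m)-\lambda+\varepsilon);B\Big].\tag{4.4}$$
The sum on the right equals
$$(1-\alpha)\sum_{j\ge1}\alpha^{j-1}\big[f_{\lambda-\varepsilon}(\tau\wedge(b+j))-f_{\lambda-\varepsilon}(b)\big].$$
So (4.3) bounds the right side of (4.4) by
$$(1-\alpha)\sum_{j\ge1}\alpha^{j-1}\,\frac{4(T+j)\,\mathrm E\Delta(T+j)}{h}.$$
This is $o(T)$, by (4.1) and because the geometric weights have second moment $O(T^2)$. The left side of (4.4) is at least $(\varepsilon h/e)\,\mathrm P(B,\ \tau\ge b+h)$. Hence this probability tends to zero.

There are at most $1/\varepsilon$ blocks. Thus, with probability tending to 1, no low block is immediately followed by $h$ counts at which the index exceeds $\lambda$. On that event, consider an interval $[n,n')$ as in the definition of $L_T(\lambda)$. Among the blocks it contains, only the last can be low. Fewer than $3h$ of its counts lie outside the other blocks. Therefore $L_T(\lambda)\le\varepsilon T+3h$. □

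PROOF OF THEOREM 4.1. Fix $\delta<1$, the reciprocal of an integer, and write $N_i\equiv N_i^\gamma(T)$. Let $\lambda^*$ be the smallest index of an activated project over the periods $t\in(\delta T,T]$. Let $\lambda^+$ be the least multiple of $\delta$ that is at least $\lambda^*$, and put $\lambda^-\equiv\lambda^+-\delta$. We show that each $N_i$ nearly maximizes $f_{i,\lambda^*}$ on $\{0,\dots,T\}$.

In a period that attains $\lambda^*$, every project has index at most $\lambda^*$. By (3.3), $\nu_i(m,\alpha_{\delta T})\le\lambda^+$ for some $m\le N_i$. Hence
$$f_{i,\lambda^*}(n)-f_{i,\lambda^*}(N_i)\le A_{i,T}(\lambda^+)+\delta T\quad\text{for }N_i\le n\le T.$$

If $\delta T\le m<N_i$, then project $i$ was activated at count $m$ in a period belonging to $(\delta T,T]$. By (3.3), $\nu_i(m,\alpha_T)\ge\lambda^*>\lambda^-$. There are at most $\delta T+1$ smaller counts, so
$$f_{i,\lambda^*}(n)-f_{i,\lambda^*}(N_i)\le L_{i,T}(\lambda^-)+2\delta T+1\quad\text{for }0\le n\le N_i.$$

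If $\sum_i n_i=T$, then
$$\sum_iS_i(n_i)-R_T(\gamma)=\sum_i\big[f_{i,\lambda^*}(n_i)-f_{i,\lambda^*}(N_i)\big].$$
The levels $\lambda^\pm$ lie in a fixed finite set. The two lemmas therefore bound the random variable in (4.2) by $3K\delta T$, with probability tending to 1. That variable lies in $[0,T]$ and $\delta$ is arbitrary, which proves (4.2). The maximum in (4.2) is at least $R_T(\pi)$ for every $\pi$, so (2.2) follows. □

We next show that (4.1) cannot be weakened. The *$\lambda$-calibration* of a project is the MABP consisting of that project and a constant project paying $\lambda$.

**THEOREM 4.4 (Necessity of asymptotic deterioration).** *For any project, the following are equivalent:*

(a) *The project is asymptotically deteriorating.*

(b) *For each $\lambda\in(0,1)$, its $\lambda$-calibration has an average-reward optimal policy.*

(c) *For each $\lambda\in(0,1)$, its $\lambda$-calibration has an Abel optimal policy.*

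PROOF. Theorem 4.1 shows that (a) implies (b), and (b) implies (c) by Section 2. Assume (c).

*Step 1: the net reward of an optimal policy is nearly nondecreasing.* Fix $\lambda$ and an Abel optimal policy $\pi$. Let $N(t)$ count the activations of the given project, and put
$$Z_t\equiv f_\lambda(N(t)),\qquad d_\lambda(T)\equiv\max_{0\le s\le t\le T}(Z_s-Z_t).$$
We claim that
$$\mathrm E d_\lambda(T)=o(T).\tag{4.5}$$

Fix $\delta\in(0,1)$ and let $h\equiv\lceil\delta T\rceil$ and $\beta\equiv\alpha_h$. Let $\mathcal H_s$ be generated by the seed and the states observed by the end of period $s$. Define
$$\Phi_s\equiv\mathrm E\Big[\sum_{t\ge s}\beta^{t-s}(Z_{t+1}-Z_t)\,\Big|\,\mathcal H_s\Big],$$
so that $|\Phi_s|\le h$. Modify $\pi$ by retiring to the constant project after period $s$ on the event $\{\Phi_s<0\}$. This raises the $\beta$-discounted reward by $\beta^s\mathrm E\Phi_s^-$, where $\Phi_s^-$ is the negative part. Since $\beta^{-T}$ stays bounded, Proposition 3.2 gives
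$$\max_{s\le T}\mathrm E\Phi_s^-=o(h).$$

The increment $Z_{s+1}-Z_s$ is $\mathcal H_s$-measurable, and it equals $\Phi_s-\beta\,\mathrm E[\Phi_{s+1}\mid\mathcal H_s]$. Summing gives
$$Z_t-Z_s=\frac1h\sum_{s\le u<t}\Phi_u+\beta(\Phi_s-\Phi_t)+M_t-M_s,\tag{4.6}$$
where $M$ is the martingale with $M_0=0$ and increments $\beta(\Phi_{s+1}-\mathrm E[\Phi_{s+1}\mid\mathcal H_s])$.

By (4.6), $|M_t-M_s|\le4h$ whenever $0\le t-s\le h$. Orthogonality of martingale increments then gives $\mathrm EM_T^2\le16h^2\lceil T/h\rceil\le32hT$. Using (4.6) again, together with Doob's inequality,
$$\mathrm Ed_\lambda(T)\le\frac1h\sum_{u<T}\mathrm E\Phi_u^-+2h+2\,\mathrm E\max_{t\le T}|M_t|\le o(T)+2h+24\sqrt{hT}.$$
As $\delta$ is arbitrary, (4.5) follows.

*Step 2: construction of a concave function.* Fix an integer $q\ge2$ and let $\lambda_j\equiv j/q$. For $1\le j<q$, let $\pi_j$ be Abel optimal in the $\lambda_j$-calibration. Let $\pi_0$ always activate the given project; it is optimal for $\lambda_0=0$. Run all these policies on the same realization of the project, and let $\tau_j$ be its count under $\pi_j$ after $qT$ periods. Define
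$$c(m)\equiv\max\{\lambda_j:\ 0\le j<q,\ \tau_j>m\}\quad(0\le m<qT),\qquad C(n)\equiv\sum_{m<n}c(m).$$
Since $c$ is nonincreasing, $C$ is concave.

Put $g\equiv S-C$ and $d\equiv\sum_{j<q}d_{\lambda_j}(qT)$. By (4.5), $\mathrm Ed=o(T)$. The counts with $c(m)=\lambda_j$ form a subinterval of $[0,\tau_j)$, on which $g$ and $f_{\lambda_j}$ have the same increments. Under $\pi_j$ the count passes through every integer from 0 to $\tau_j$. Therefore
$$g(n)-g(n')\le d\quad\text{for }0\le n\le n'\le qT.\tag{4.7}$$
In particular, $g\ge-d$.

*Step 3: an upper bound for $g$.* Let $\alpha\equiv\alpha_T$, and let $u(\lambda)$ be the optimal $\alpha$-discounted reward of the $\lambda$-calibration minus $\lambda T$. Then $u(1)=0$ and $u(0)\ge\mathrm E\sum_m\alpha^mX(m)$.

Let $b_j$ be the expected discounted number of periods that $\pi_j$ spends on the given project. An activation at count $m$ occurs no earlier than period $m+1$, so
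$$b_j\le\mathrm E\sum_{m<\tau_j}\alpha^m+Te^{-q}.$$
Using $\pi_j$ in the $\lambda_{j+1}$-calibration and applying Proposition 3.2, we obtain
$$u(\lambda_{j+1})\ge u(\lambda_j)-b_j/q-o(T).$$
Sum over $0\le j<q$, and note that $q^{-1}\#\{j<q:\tau_j>m\}\le c(m)+1/q$. The result is
$$\mathrm E\sum_{m<qT}\alpha^m\big(X(m)-c(m)\big)\le T(1/q+e^{-q})+o(T).\tag{4.8}$$

The sum in (4.8) equals $(1-\alpha)\sum_{n\ge1}\alpha^{n-1}g(n\wedge qT)$. By (4.7), each value of $g$ in this mixture is at least $-d$, and those with $n\ge T$ are at least $\max_{m\le T}g(m)-d$. The latter carry total weight $\alpha^{T-1}\ge1/e$. Hence the sum is at least $e^{-1}\max_{m\le T}g(m)-d$. Together with (4.8) and $g\ge-d$, this yields
$$\limsup_{T\to\infty}\mathrm E\Delta(T)/T\le e\,(1/q+e^{-q}).$$
Letting $q\to\infty$ proves (a). □

Theorems 4.1 and 4.4 combine into a decomposition of the existence question.

**COROLLARY 4.5 (The largest admissible class of projects).** *Consider any class of projects that contains the constant ones. Every MABP formed from finitely many of its members has an average-reward optimal policy if and only if every member is asymptotically deteriorating. In that case $\gamma$ is average-reward optimal in all these problems.*

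Condition (4.1) holds if $S(n)/n$ converges in probability to a possibly random limit. Indeed, $S$ has bounded increments, so it is then uniformly close to a linear function. This covers finite state chains, positive recurrent chains, stationary reward sequences and Bayesian sampling with an arbitrary prior. If the limits are $\Gamma_1,\dots,\Gamma_K$, then (4.2) shows that $R_T(\gamma)/T\to\max_i\Gamma_i$ in mean.

Null recurrent chains fall on both sides of the condition. Suppose that rewards come in independent runs. Each run consists of zeros or of ones according to a fair coin, and its length $\ell$ is independent of the coin, with $\mathrm P(\ell>n)=1/\log(e+n)$. The runs that precede the first run longer than $T$ have expected total length
$$\mathrm E[\ell;\ell\le T]/\mathrm P(\ell>T)=O(T/\log T).$$
So (4.1) holds. Yet $S(n)/n$ has a nondegenerate limit law, and by the zero–one law it cannot converge in probability.

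In contrast, let a simple random walk started at 0 pay 1 at positive states and 0 elsewhere. With probability bounded away from zero, it is negative throughout $[T/4,T/2]$ and positive throughout $[3T/4,T]$. By (4.3), condition (4.1) fails. Hence some calibration of this project has no average-reward, average-overtaking or sensitive-discount optimal policy.

Unlike in the finite state case, nonrandomized stationary policies do not suffice under (4.1). Pair a Bernoulli project having a uniform prior with the constant $1/2$. A nonrandomized stationary policy that ever selects the constant project stays with it, although the other project may be better. A policy that never selects it is not optimal either. Gore and Kalyanakrishnan (2026) establish a related need for a clock at the level of logarithmic regret.

## 5. Existence of optimal policies for a given MABP

A particular MABP may have an average-reward optimal policy although its projects violate (4.1). To characterize such problems, we join policies that perform well over long but finite ranges of horizons. The times of the joins are randomized on a logarithmic scale, a device familiar from linear search [Beck and Newman (1970)]. In this section the set of projects may be countable.

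**PROPOSITION 5.1 (Joining policies).** *Let $x_1,x_2,\dots$ be real numbers. Suppose that, for each $L>1$, each $\varepsilon>0$ and all sufficiently large integers $H$, some policy satisfies $W_T(\pi)/T\ge x_T-\varepsilon$ for $H/L\le T\le H$. Then some policy $\pi^*$ satisfies*
$$\liminf_{T\to\infty}\,[W_T(\pi^*)/T-x_T]\ge0.$$

PROOF. For each positive integer $l$, let $H_l$ be a threshold for the hypothesis with $L=2^{2l+1}$ and $\varepsilon=1/l$. Choose nonnegative integers $a_1<a_2<\cdots$ whose gaps $l_k\equiv a_{k+1}-a_k$ satisfy
$$l_{k+1}\in\{l_k,l_k+1\},\qquad l_k\to\infty,\qquad 2^{a_k}\ge H_{l_k}.$$
This is done by keeping each gap until the next threshold has been passed. For each $k$, there is then a policy $\pi_k$ with
$$W_T(\pi_k)/T\ge x_T-1/l_k\quad\text{for }2^{a_k}\le T\le2^{a_{k+2}}.$$

Draw $u_k$ uniformly from $\{a_k,\dots,a_{k+1}-1\}$, independently of the projects and of the seeds of these policies, and put $t_k\equiv2^{u_k}$. Let $\pi^*$ follow $\pi_1$ through period $t_1$ and replay $\pi_k$ in periods $t_k+1,\dots,t_{k+1}$.

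Suppose that $2^{a_j}\le T<2^{a_{j+1}}$ with $j\ge2$, and let $\kappa$ satisfy $t_\kappa<T\le t_{\kappa+1}$. Then $\kappa\in\{j-1,j\}$, and $T$ lies in the range of both $\pi_{j-1}$ and $\pi_j$. Each power of 2 below $T$ equals $t_\kappa$ with probability at most $1/l_{j-1}$, so $\mathrm Et_\kappa\le2T/l_{j-1}$. Conditioning on the $u_k$'s and applying Proposition 3.1 gives $W_T(\pi^*)/T\ge x_T-3/l_{j-1}$. □

Define
$$\overline V(\alpha)\equiv(1-\alpha)\sum_{T\ge1}\alpha^{T-1}V_T.$$
By (2.1), $V(\alpha)$ is the optimal reward under a hidden geometric horizon, while $\overline V(\alpha)$ is the optimal reward when that horizon is announced at the start.

We also use the lower envelope of the index [Mandelbaum (1986); Weber (1992)],
$$\underline\nu_i(n,\alpha)\equiv\min_{m\le n}\nu_i(m,\alpha).$$
The *$\alpha$-envelope rule* activates a project with the largest current envelope, with ties going to the smallest label.

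**THEOREM 5.2 (A necessary and sufficient condition for existence).** *A MABP has an average-reward optimal policy if and only if*
$$\lim_{\alpha\uparrow1}\,(1-\alpha)\big[\overline V(\alpha)-V(\alpha)\big]=0.\tag{5.1}$$
*Suppose that (5.1) holds and that the projects are independent and finite in number. Then there is a random sequence $\alpha(t)\uparrow1$, independent of the projects, such that using the $\alpha(t)$-envelope rule in each period $t$ is average-reward optimal.*

PROOF. If $\pi^*$ is average-reward optimal, Proposition 3.2 and (2.1) give
$$0\le\overline V(\alpha)-V(\alpha)\le(1-\alpha)\sum_T\alpha^{T-1}[V_T-W_T(\pi^*)]=o\big((1-\alpha)^{-1}\big).$$

Conversely, assume (5.1). Let $\pi$ be within 1 of optimal for the discount factor $\alpha_H$, and put $D_T\equiv V_T-W_T(\pi)$. Then $0\le D_T\le T$ and $|D_{T+1}-D_T|\le1$, so $\sum_{u\le T}D_u\ge D_T^2/2$. For $T\le H$,
$$\frac{D_T^2}{2eH}\le\frac1H\sum_{u\ge1}\alpha_H^{u-1}D_u\le\overline V(\alpha_H)-V(\alpha_H)+1=o(H).$$
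Thus $\max_{T\le H}D_T=o(H)$, and Proposition 5.1 applies with $x_T=V_T/T$. The resulting policy is average-reward optimal.

Now let the projects be independent and finite in number. Started from the initial states, the $\alpha$-envelope rule leaves a project only when its envelope has just decreased strictly, and then its index equals its envelope. It follows that the rule always selects a project of largest Gittins index. So it attains $V(\alpha)$ and may serve as $\pi$ above.

Finally, rank the potential activations $(i,n)$ by decreasing $\underline\nu_i(n,\alpha)$, then by increasing $i$, then by increasing $n$. From any vector of counts, the $\alpha$-envelope rule performs the highest-ranked activation not yet performed. A replay of the rule does exactly the same. Hence the policy constructed in Proposition 5.1 uses the envelope rule with discount factor $1-2^{-a_{k+2}}$ in periods $t_k+1,\dots,t_{k+1}$. □

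In particular, if $V_T/T\to v$, then a single policy has $W_T(\pi)/T\to v$ if and only if $(1-\alpha)V(\alpha)\to v$. The law of the sequence $\alpha(t)$ depends on the rate of convergence in (5.1), whereas the schedule of Theorem 4.1 is the same for all problems.

When (5.1) fails, one can still maximize the lower limit of the expected average reward. The formula below resembles the general limit value of Renault (2014).

**THEOREM 5.3 (Attainment of the lower average value).** *In every MABP,*
$$\max_\pi\ \liminf_{T\to\infty}\frac{W_T(\pi)}T=\lim_{n\to\infty}\ \inf_\xi\ \sup_\pi\sum_T\xi(T)\frac{W_T(\pi)}T,$$
*where $\xi$ ranges over the finitely supported probability distributions on $\{n,n+1,\dots\}$. In particular, the maximum is attained by a possibly randomized policy.*

PROOF. Denote the right side by $v$. Each policy satisfies $\inf_{T\ge n}W_T(\pi)/T\le v$ for all $n$, so no lower limit exceeds $v$. By randomization, the vectors $(W_T(\pi)/T)_{H/L\le T\le H}$ form a bounded convex set. The finite-dimensional minimax theorem shows that, for large $H$, one of them has all coordinates at least $v-\varepsilon$. Apply Proposition 5.1 with $x_T=v$. □

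## 6. Sample-path optimal policies for MABP

Sample-path optimality is not a matter of finding the best single project. Consider a deterministic project with $X(m)=1$ when $\lfloor\log_2m\rfloor$ is even and $X(m)=0$ otherwise, for $m\ge1$. Its averages have lower limit $1/3$ and upper limit $2/3$, and $S(2n)=2n-2S(n)+O(1)$. Two copies activated in the ratio $1:2$ have lower average reward $4/9$.

The method of Section 5 does not apply either. Each join may lower the realized average by a fixed amount, and there are infinitely many joins. Instead, we change policies only when the old and the new policy have nearly the same activation counts. With finitely many projects, compactness supplies such times.

**THEOREM 6.1 (Existence of sample-path optimal policies).** *Every MABP with finitely many projects has a nonrandomized sample-path optimal policy.*

PROOF. Choose nonrandomized policies $\pi_1,\pi_2,\dots$ such that $G^*\equiv\sup_kG(\pi_k)$ is the essential supremum of $G(\pi)$ over all nonrandomized policies. Conditioning on the seed shows that $G(\pi)\le G^*$ almost surely for randomized policies as well. It suffices to attain $G^*$. Write $N^k\equiv N^{\pi_k}$, let $\|\cdot\|$ be the maximum norm and let $\mathbf 1\equiv(1,\dots,1)$.

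*Step 1: a chain of policies chosen with hindsight.* A sequence of random points in a compact metric space has a measurable cluster point. To obtain one, take refining finite Borel partitions whose mesh tends to zero. At each level, select the first cell inside the preceding one that is visited infinitely often.

Apply this to the sequence $(N^k(t)/t)_{k\ge1}$, $t=1,2,\dots$, in the countable product of unit simplices. Call the cluster point $(p_k)_{k\ge1}$. Let $l_m$ be the least $k$ with $G(\pi_k)>G^*-1/m$, and let $\bar p$ be a measurable cluster point of $(p_{l_m})_{m\ge1}$. For each $j$, there is then a least integer $k_j$ with
$$G(\pi_{k_j})>G^*-1/j\quad\text{and}\quad\|p_{k_j}-\bar p\|<1/j.$$
Since $\|p_{k_{j+1}}-p_{k_j}\|<2/j$,
$$\|N^{k_{j+1}}(t)-N^{k_j}(t)\|<2t/j\quad\text{for infinitely many }t.\tag{6.1}$$
Also, there is a least positive integer $s_j$ such that
$$R_t(\pi_{k_j})\ge(G^*-1/j)\,t\quad\text{for all }t\ge s_j.\tag{6.2}$$

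*Step 2: estimating the chain.* The triple $\Xi_j\equiv(k_j,k_{j+1},s_{j+1})$ takes countably many values and is a measurable function of the state sequences. Let $\hat\Xi_j(t)$ be the value whose conditional probability, given $\{Y_i^n:n\le\sqrt t,\ i\le K\}$, exceeds $1/2$. Use a fixed default if there is no such value.

By Lévy's zero–one law, almost surely $\hat\Xi_j(t)=\Xi_j$ for all large $t$. Choose constants $b_j$ with
$$\mathrm P\big(\hat\Xi_j(t)\ne\Xi_j\text{ for some }t\ge b_j\big)\le2^{-j}.\tag{6.3}$$

*Step 3: the policy.* The policy $\pi^*$ works in rounds $t=1,2,\dots$, each containing finitely many activations, possibly none. Rounds are grouped into stages $j=1,2,\dots$. The last round of stage $j$ is denoted $t_j$, and $t_0\equiv1$. Round $t$ of stage $j$ proceeds as follows.

1. Bring each count up to at least $\lfloor\sqrt t\rfloor$, and compute $(k,k',s)\equiv\hat\Xi_j(t)$.
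2. Replay the first $t$ steps of $\pi_k$. Then bring the vector of counts up to at least $N^k(t)+\lceil2t/j\rceil\mathbf 1$.
3. End the stage if $t\ge\max\{s,\,b_{j+1},\,2t_{j-1}\}$ and
$$N^{k'}(t)\le N^k(t)+\lceil2t/j\rceil\mathbf 1.\tag{6.4}$$

Condition (6.4) can be decided from the recorded states. One runs $\pi_{k'}$ on them until it either completes $t$ steps or calls for an activation beyond the right side of (6.4).

Let $Q(t)$ be the vector of counts after round $t$, and let $|Q(t)|$ be the sum of its coordinates. Since $|Q(t)|\ge t$, the procedure defines a nonrandomized policy.

*Step 4: its performance.* Almost surely every stage ends, because its estimate is eventually correct and (6.1) holds. For $j\ge2$, stage $j$ begins after round $b_j$. By (6.3) and the Borel–Cantelli lemma, there is almost surely a $J$ such that all estimates used in stages $j\ge J$ are correct. Fix such a sample path.

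Put $e_m\equiv\lceil2t_m/m\rceil$. The two count vectors in (6.4) have the same coordinate sum, so
$$N^{k_m}(t_m)+e_m\mathbf 1\le N^{k_{m+1}}(t_m)+Ke_m\mathbf 1\quad\text{for }m\ge J.\tag{6.5}$$

Let round $t$ belong to stage $j>J$. The vector $Q(t)$ is the coordinatewise maximum of all the targets set so far. Each $N^k(\cdot)$ is nondecreasing, so repeated use of (6.5) gives
$$N^{k_j}(t)\le Q(t)\le N^{k_j}(t)+\Big(c+\sqrt t+\lceil2t/j\rceil+K\sum_{m<j}e_m\Big)\mathbf 1,\tag{6.6}$$
where the finite number $c$ accounts for the stages before $J$.

The doubling requirement gives $2^m\le t_m\le2^{m-j+1}t$ for $m<j$. Hence
$$\sum_{m<j}e_m\le\log_2t+2t\sum_{m<j}\frac{2^{m-j+1}}m=o(t),$$
because $j\to\infty$ with $t$. Thus $|Q(t)|=t+o(t)$.

By (6.6), the reward collected by the end of round $t$ is at least $R_t(\pi_{k_j})$. Since $t>t_{j-1}\ge s_j$, (6.2) bounds this below by $(G^*-1/j)t$. Every large period $T$ satisfies $|Q(t)|\le T<|Q(t+1)|$ for some $t$, and then $T=t+o(t)$. Therefore $G(\pi^*)\ge G^*$. □

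The sparse sampling in Step 3 goes back to Robbins (1952). The proof establishes existence only, and we do not claim that the policy has an index form.

The theorem fails for countably many dependent projects. Let $\Theta_1,\Theta_2,\dots$ be independent, with $\Theta_n$ uniform on $\{1,\dots,4^n\}$. There are two kinds of projects.

- *Box* $(n,z)$, for $1\le z\le4^n$, reveals at its first activation whether $z=\Theta_n$. If so, its next $2^n$ activations pay 1. All its other activations pay 0.
- *Scout* $k$, for $k\ge1$, never pays. For each $n$, it reveals $\Theta_n$ at its $\lceil(1+1/k)2^n\rceil$th activation.

Using only scout $k$ and emptying each box it identifies gives $G=1/(2+1/k)$. A sample-path optimal policy would therefore have $G\ge1/2$ almost surely.

Under such a policy, let $T_n$ be the first period in which a scout reveals $\Theta_n$ or a paying box of level at least $n$ is opened. The reward up to $T_n$ is below $2^n$, so $T_n\le3\cdot2^n$ for large $n$. Before $T_n$, the only information about $\Theta_n,\Theta_{n+1},\dots$ is a list of failed guesses. For $n\ge2$, the probability that a guess brings about $T_n$ by period $3\cdot2^n$ is thus at most $3\cdot2^n/(4^n-3\cdot2^n)$, which is summable.

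So, for all large $n$, some scout $k_n$ brings about $T_n$. If $k_n\ne k_{n-1}$, at least $2^{n-1}$ further periods have gone to scout $k_{n-1}$. The average reward at $T_n$ is therefore at most
$$\Big(2+\frac1{k_n}+\frac12\mathbf 1\{k_n\ne k_{n-1}\}\Big)^{-1}.$$
For $G\ge1/2$, the sequence $k_n$ would have to tend to infinity and also be eventually constant, which is impossible. We do not know whether Theorem 6.1 holds for countably many independent projects.
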